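\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\E{\mathbb E}\def\R{\mathbb R}\def\T{\mathbb T}\def\Z{\mathbb Z}
\def\F{\mathbb F}\def\B{\mathbb B}\def\cF{\mathcal F}\def\cT{\mathcal T}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[A critical dimension under mixed smoothness]{Minimax $L^1$ density estimation under dominating mixed smoothness: a critical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider compactly supported densities in a ball of the Sobolev space $W_1^{(s_1,s_2)}(\R^{d_1}\times\R^{d_2})$, where $s_1/d_1=s_2/d_2=\rho\ge1/2$. We prove that the minimax $L^1$-risk is $n^{-\rho/(2\rho+1)}(\log n)^{(\rho+\gamma)/(2\rho+1)}$, where $\gamma$ is $1/2$, $1/4$ or $0$ according as $d_1+d_2$ is two, three or at least four. The bounds match up to constants, except for four pairs of dimensions and for $\rho=1/2$, where they match up to a power of $\log\log n$. We also obtain the corresponding entropy numbers.
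\end{abstract}
\maketitle

\section{Introduction}

\subsection{Context}
Suppose that we observe $n$ independent points drawn from an unknown density $f$ in a class $\F$. The minimax $L^1$-risk is
$$\mathcal R_n:=\inf_{\tilde f}\sup_{f\in\F}\E_f\|\tilde f-f\|_1,$$
where $\tilde f$ runs over all estimators. Cleanthous, Georgiadis and Porcu \cite{CGP} proposed classes with dominating mixed smoothness between two \emph{blocks} of variables, $x\in\R^{d_1}$ and $y\in\R^{d_2}$, such as time and space. Their setting includes the endpoint $p=1$, at which the derivatives are merely integrable.

Smoothness $s$ and dimension $d$ usually enter a rate only through $s/d$. We ask whether this remains so at that endpoint: \emph{once the ratios $s_i/d_i$ are fixed, can the risk still detect the dimensions of the blocks?}

\subsection{Literature Review}
Density estimation under mixed smoothness is studied in \cite{Ak,DZ}, and regression with an integrable mixed derivative in \cite{FGS}. Since the work of Yatracos \cite{Y}, the $L^1$-risk has been tied to metric entropy, and the results closest to ours belong to that subject; see \cite{DTU}.

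For functions of $d$ variables with an integrable mixed derivative of order $\rho>1/2$ in \emph{each coordinate}, the entropy numbers in $L^1$ have order $k^{-\rho}(\log k)^{(d-1)\rho+1/2}$. Kashin and Temlyakov \cite{KT} proved this for $d=2$. Malykhin and Temlyakov \cite{MT} recently proved it for all $d$, building on the solution of the small ball problem by Bilyk, Neumayer and Ullrich \cite{BNU}. For those classes, passing from $p=2$ to $p=1$ costs $(\log k)^{1/2}$ in every dimension. We know of no corresponding result for multidimensional blocks.

\subsection{Our Contribution}
For two blocks, the cost of the endpoint depends on their dimensions, and its exponent vanishes from total dimension four onwards.

$(\alpha)$ Theorem \ref{upper} gives the upper bounds. Its proof combines the constraints that a mixed gradient satisfies in the two blocks.

$(\beta)$ Theorem \ref{lower} gives the lower bounds. On $\R\times\R^2$ it uses a Riesz product whose direction of oscillation performs a random walk.

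Section \ref{S2} collects the tools and Section \ref{S3} states the results. The proofs occupy Sections \ref{S4} and \ref{S5}. Section \ref{S6} lists what remains open.

\section{Background}\label{S2}
Throughout, $s_1,s_2,d_1,d_2$ are positive integers and
$$\rho:=\frac{s_1}{d_1}=\frac{s_2}{d_2},\qquad D:=d_1+d_2,\qquad\gamma:=\max\Big(\frac{4-D}4,0\Big).$$
Implied constants depend only on these parameters and on $r,R$ below.

\subsection{Analysis background}
On $\R^D$ or on $\T^D=\R^D/\Z^D$, put
$$\|f\|_W:=\sum_{|\alpha_1|\le s_1,\,|\alpha_2|\le s_2}\|\partial_x^{\alpha_1}\partial_y^{\alpha_2}f\|_1.$$

\begin{definition}
As in \cite{CGP}, $\F=W_1^{(s_1,s_2)}(r,R)$ consists of the densities on $\R^D$ that satisfy $\|f\|_W\le r$ and are supported in some ball of radius $R$. We write $\B$ for the unit ball of $\|\cdot\|_W$ on $\T^D$.
\end{definition}

We assume that some member of $\F$ has norm less than $r$. By dilation, this holds when $r>1$ and $R$ is large.

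The entropy number $e_k(K,L^p)$ is the infimum of the radii for which $2^k$ balls of $L^p$ cover $K$. The unit ball of $W^s_1(\T^d)$ has $e_k\lesssim k^{-s/d}$ in $L^1$ \cite{BS}.

\subsection{Statistics background}
We use the standard Gaussian comparison and concentration inequalities \cite{LT}, and the following results.

$(\alpha)$ \emph{Sudakov's inequality} \cite{LT}. Let $K\subset\R^N$ be symmetric, let $Z$ be standard Gaussian and let $w=\E\sup_{t\in K}\langle t,Z\rangle$. Then $e_k(K)\lesssim w/\sqrt{k+1}$ in the Euclidean norm. Covering the balls once more gives $e_k(K)\lesssim wN^{-1/2}2^{-k/N}$ for $k\ge N$.

$(\beta)$ \emph{Azuma's inequality.} If martingale differences $D_j$ satisfy $|D_j|\le c_j$, with $c_j$ predictable and $\sum c_j^2\le v$, then $\mathbb P(|\sum D_j|>t)\le2e^{-t^2/2v}$.

$(\gamma)$ \emph{The Leighton--Shor bound} \cite{LS,Ta}. For independent standard Gaussians $Z_v$, $v\in\Z^2$, and $N\ge2$,
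\begin{equation}\label{LS}
\E\max_{\emptyset\ne A\subset\{1,\dots,N\}^2}\frac{|\sum_{v\in A}Z_v|}{|\partial A|}\lesssim(\log N)^{3/4},
\end{equation}
where $\partial A$ is the edge boundary in $\Z^2$. For connected $A$ this is \cite[Proposition 2.2 and (11)]{DW}. Other sets split into components.

$(\delta)$ \emph{Yatracos' bound} \cite{Y}. If $2^k$ balls of $L^1$-radius $\delta$ cover a class of densities, its minimax risk is $\lesssim\delta+\sqrt{(k+1)/n}$.

$(\varepsilon)$ \emph{Fano's lemma} \cite{Ts}. Let $f_0,\dots,f_M\in\F$ with $M\ge16$. If $f_1,\dots,f_M$ are $\delta$-separated in $L^1$ and $n\int(f_i-f_0)^2/f_0\le\frac14\log M$, then $\mathcal R_n\gtrsim\delta$.

\begin{lemma}\label{gauss}
(i) If a smooth centred Gaussian field $\Xi$ on a unit cube of $\R^q$ and its derivatives up to order $q$ have variance at most one, then $\E\exp(c_q\sup\Xi^2)\le2$.

(ii) Let $a_0,\dots,a_m$ be independent fields with $\E\exp(ca_j(z)^2)\le K$, where $K\ge2$. The maximum of $\sum_ja_j(z)^2$ over $2^{O(m)}$ points has mean $\lesssim m\log K$.
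\end{lemma}
\begin{proof}
For (i), use Sobolev's embedding and Jensen's inequality. For (ii), note that $\exp(c\,\E\max\sum_ja_j^2)\le2^{O(m)}K^{m+1}$.
\end{proof}

\section{Results}\label{S3}

\subsection{Motivation}
Theorem 3.4 of \cite{CGP} asserts the rate $n^{-S/(2S+D)}$, with $S=s_1+s_2$, for all $s_1,s_2$. Product densities with one factor fixed show that the exponent cannot exceed $\min_is_i/(2s_i+d_i)$. The asserted exponent is therefore possible only in the balanced case studied here, where it equals $\rho/(2\rho+1)$. Theorem \ref{lower} shows that a logarithm is needed even then. The gap in \cite{CGP} is in the bias estimate: vanishing moments do not remove the Taylor remainders with $\alpha_1=0$ and $|\alpha_2|=s_2$.

The following heuristic, which is not used in the proofs, explains $\gamma$. A hyperbolic layer of frequencies contains $m$ scales. An integrable gradient can turn by about $m^{-1/2}$ per scale, so it interacts strongly with only a fraction $m^{-(D-2)/2}$ of the frequencies. Its correlation with unit noise on every scale is then about $m^{1-(D-2)/4}$. Square integrable functions already achieve $m^{1/2}$. The larger of these is $m^{1/2+\gamma}$.

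\subsection{Upper bounds}
We call $(d_1,d_2)$ \emph{exceptional} if, up to order, it is $(1,3)$, $(2,2)$, $(2,3)$ or $(3,3)$.

\begin{theorem}\label{upper}
Let $\rho\ge1/2$. There is $\kappa\ge0$ such that, for large $k$ and $n$,
\begin{align*}
e_k(\B,L^1)&\lesssim k^{-\rho}(\log k)^{\rho+\gamma}(\log\log k)^\kappa,\\
\mathcal R_n&\lesssim n^{-\frac\rho{2\rho+1}}(\log n)^{\frac{\rho+\gamma}{2\rho+1}}(\log\log n)^\kappa.
\end{align*}
If $\rho>1/2$ and $(d_1,d_2)$ is not exceptional, we may take $\kappa=0$.
\end{theorem}

\subsection{Minimax density estimation}
\begin{theorem}\label{lower}
For every $\rho>0$ and for large $k$ and $n$,
$$e_k(\B,L^1)\gtrsim k^{-\rho}(\log k)^{\rho+\gamma},\qquad
\mathcal R_n\gtrsim n^{-\frac\rho{2\rho+1}}(\log n)^{\frac{\rho+\gamma}{2\rho+1}}.$$
\end{theorem}

\subsection{Comparison with other smoothness spaces}
The following spaces all have two blocks and $\rho=1$.
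$$\begin{array}{l|l}
\text{Space}&\text{Order of }\mathcal R_n\\\hline
W_1^{(1,1)}(\R\times\R)&n^{-1/3}(\log n)^{1/2}\\
W_1^{(1,2)}(\R\times\R^2)&n^{-1/3}(\log n)^{5/12}\\
W_1^{(2,2)}(\R^2\times\R^2)&n^{-1/3}(\log n)^{1/3+o(1)}\\
W_1^{(1,4)}(\R\times\R^4)&n^{-1/3}(\log n)^{1/3}
\end{array}$$
For $p=2$ the four periodic balls are ellipsoids with semi-axes of the same order, so their entropy numbers have the same order too. The entropy behind the first row is that of \cite{KT}. For all $D\ge3$ and $\rho\ge1/2$, the additional exponent is smaller than the value $1/2$ of \cite{KT,MT}.

\section{Proofs of the upper bounds}\label{S4}
Write frequencies as $(\xi,\eta)\in\Z^{d_1}\times\Z^{d_2}$. For $0\le j\le m$ let $p_j=2^{j/d_1}$, $q_j=2^{(m-j)/d_2}$ and
$$\Lambda_{m,j}=\{2^j\le|\xi|^{d_1}<2^{j+1},\ 2^{m-j}\le|\eta|^{d_2}<2^{m-j+1}\}.$$
The $m$-th \emph{layer} is $\bigcup_j\Lambda_{m,j}$, and $\Pi_m$ is the Fourier projection onto it. Let the $2^{m/2}G_j$ be independent standard Gaussian vectors in the spaces of real trigonometric polynomials with spectra $\Lambda_{m,j}$. Put $G=\sum_jG_j$ and
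$$w_m:=\E\sup\big\{|\langle\partial_{x_1}\partial_{y_1}g,G\rangle|:g\in C^\infty(\T^D),\ \|\nabla_x\nabla_yg\|_1\le1\big\}.$$

\begin{theorem}\label{width}
For $m\ge2$ we have $w_m\lesssim m^{1/2+\gamma}(\log m)^5$. If $(d_1,d_2)$ is not exceptional, then $w_m\lesssim m^{1/2+\gamma}$.
\end{theorem}

\subsection{Proof of Theorem \ref{upper}}
The passage from layers to entropy is standard; compare \cite{Be,DTU}. Let $\bar w_m$ be the bound of Theorem \ref{width}, with $\bar w_0=\bar w_1=1$. It suffices to cover the smooth $f\in\B$. Their parts with $\xi=0$ or $\eta=0$ contribute $O(k^{-\rho})$ by \cite{BS}, so we remove them.

Every derivative of $f$ with $|\alpha_1|=s_1$ and $|\alpha_2|=s_2$ equals $\partial_{x_a}\partial_{y_b}g$ for some $g$ with $\|\nabla_x\nabla_yg\|_1\lesssim1$. Summing over these derivatives, $\|\Pi_mf\|_2\lesssim2^{-\rho m}\sum_\alpha\|\Pi_m\partial^\alpha f\|_2$. Let the integer $N_m\asymp(m+1)2^m$ bound the dimension of the layer. Sudakov's inequality gives
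\begin{equation}\label{layer}
e_k(\Pi_m\B,L^2)\lesssim2^{(1/2-\rho)m}\bar w_m
\begin{cases}(k+1)^{-1/2},&k\ge0,\\N_m^{-1/2}2^{-k/N_m},&k\ge N_m.\end{cases}
\end{equation}
Fix $M$. For $m\le M$ use $k_m=\lceil(\rho+1)(M-m+1)\rceil N_m$. If $\rho>1/2$, use $k_m=\lfloor N_M2^{-(\rho-1/2)(m-M)}\rfloor$ for $m>M$. Then $\sum k_m\lesssim M2^M$, and the errors sum to $O(2^{-\rho M}M^{-1/2}\bar w_M)$. This is the required entropy bound.

If $\rho\le1/2$, then $\gamma=0$. The smooth Littlewood--Paley block of $f$ with $|\xi|\asymp2^i$, $|\eta|\asymp2^{i'}$ has $L^1$-norm $\lesssim2^{-s_1i-s_2i'}$. Discarding the blocks with $d_1i+d_2i'>M+2\log_2M$ therefore costs $O(2^{-\rho M}M^{1-2\rho})$. What remains is a bounded Fourier multiplier applied to $f$, and it meets only the layers $m\le M+2\log_2M+O(1)$. Using $k_m=\lfloor N_M/\log M\rfloor$ in (\ref{layer}) for those with $m>M$, we get
\begin{equation}\label{small}
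e_k(\B,L^1)\lesssim k^{-\rho}(\log k)^{1-\rho}(\log\log k)^7.
\end{equation}
This settles the case $\rho=1/2$.

Finally, the ball of radius $2R$ about the first observation contains the support of the density. Rescale it into a period cube and apply Yatracos' bound to the other observations, with $k$ balancing its two terms. \qed

\subsection{Divergence-free corrections}
We add to the test function a field that gradients cannot see, in the spirit of Bourgain and Brezis \cite{BB}. We also use a monotone quantity to find flatness at most scales, as in quantitative differentiation \cite{CKN}.

Let $\angle(\xi,u)$ be the sine of the angle between two lines, which is a metric. Its balls are called \emph{caps}. Let $u\in\R^{d_1}$ be a unit vector, and let $H$ be a trigonometric polynomial with $\xi^\perp:=\xi-(\xi\cdot u)u\ne0$ on its spectrum. Define
$$\hat\psi=\frac{\xi^\perp\hat H}{2\pi\mathrm i|\xi^\perp|^2},\qquad\Omega=u\otimes\psi-\psi\otimes u,\qquad V=\dv_x\Omega=uH-\partial_u\psi.$$
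Then $u\cdot V=H$. For every smooth $h$ and smooth antisymmetric matrix field $\Omega'$,
\begin{equation}\label{parts}
\int\nabla h\cdot\dv\Omega'\,dx=0.
\end{equation}

Let $G_j[E,E']$ be the part of $G_j$ with $\xi\in E$ and $\eta\in E'$. Suppose that $E,E'$ lie in caps of radii $\theta\ge1/p_j$ and $\theta'\ge1/q_j$. Counting lattice points in cylinders gives
\begin{equation}\label{var}
\operatorname{Var}G_j[E,E'](z)\lesssim\theta^{d_1-1}\theta'^{\,d_2-1}.
\end{equation}
If also $\angle(\cdot,u)\gtrsim\theta$ on $E$, the associated $\theta V$ and $\theta p_j\Omega$ obey the same bound. These bounds are preserved by $p_j^{-1}\nabla_x$ and $q_j^{-1}\nabla_y$.

\subsection{Proof of Theorem \ref{width}: the general bound}
Let $m$ be large.

\textit{Step 1. Separate the scales.} Discard the $O(\log m)$ indices with $\min(p_j,q_j)<m^3$. Each contributes at most $\E\|G_j\|_\infty\lesssim\sqrt m$. Split the others into $O(\log m)$ progressions along which $p_j$ increases and $q_j$ decreases by factors of at least $m^4$. Fix one progression, renumber it $1,\dots,\ell$, and put $S_J=\sum_{j\in J}G_j$ for intervals $J\subset[1,\ell]$.

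Let $\theta_i=2^{-i}$ and $\sigma_i=\theta_i^{D/2-1}$ for $0\le i\le I:=\lfloor\frac12\log_2m\rfloor$. Fix $1/m$-nets of size $m^{O(1)}$ in the two unit spheres. An \emph{$i$-cap} is a closed cap of radius $\theta_i$ centred in the net. A $0$-cap contains every direction.

For $1\le i\le I$, consider all $H=G_j[E,E']$ in which each of $E,E'$ is an $(i-1)$-cap, an $i$-cap, or an $(i-1)$-cap minus an $i$-cap. Form the quantities
$$\sigma_i^{-1}\big(|H|+|\nabla_xH|/p_j+|\nabla_yH|/q_j\big),\qquad\sigma_i^{-1}\theta_i\big(|V|+p_j|\Omega|\big),$$
the second for every net point $u$ with $\angle(\cdot,u)\ge\theta_i/2$ on $E$. Include their analogues with the blocks exchanged. Let $a_j(x,y)$ be the supremum of all these quantities over the box $|x'-x|\le3m^2/p_j$, $|y'-y|\le3m^2/q_j$.

After rescaling, this involves $m^{O(1)}$ fields on $m^{O(1)}$ unit cubes. Doubling the boxes allows us to restrict $(x,y)$ to a grid of $2^{O(m)}$ points. Hence (\ref{var}) and Lemma \ref{gauss} give
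\begin{equation}\label{A}
\E A^2\lesssim m\log m,\qquad A^2:=\sup_z\sum_ja_j(z)^2.
\end{equation}
From now on the realization of $G$ is fixed.

\textit{Step 2. Define the good points.} A \emph{track} on $J$ assigns to each $j\in J$ nested caps $C_{0,j}\supset\dots\supset C_{I,j}$, where $C_{i,j}$ is an $i$-cap that changes at most $\theta_i^{-2}$ times as $j$ runs through $J$. Put $T_i=KA\sqrt{\log m}\,\sigma_i/\theta_i$, with $K$ a large constant.

Call $z$ \emph{$x$-good for $J$} if there is a track $C$ in the first block such that
\begin{equation}\label{good}
\Big|\sum_{j\in J'}G_j[C_{i-1,j}\setminus C_{i,j},\,C'_{i',j}](z)\Big|\le T_i
\end{equation}
for \emph{every} track $C'$ in the second block, all $1\le i\le I$, $i'\in\{i-1,i\}$, and all intervals $J'\subset J$. Define $y$-good points symmetrically.

If $z$ is good in both senses, insert its two tracks into the identity
$$G_j=G_j[C_I,C'_I]+\sum_{i=1}^I\big(G_j[C_{i-1}\setminus C_i,C'_{i-1}]+G_j[C_i,C'_{i-1}\setminus C'_i]\big),$$
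where the index $j$ of the caps is suppressed. Since $\sigma_i/\theta_i=\theta_i^{D/2-2}$, we obtain, for all $J'\subset J$,
\begin{equation}\label{T}
|S_{J'}(z)|\le T:=A\sqrt{m}\,\sigma_I+2\sum_{i=1}^IT_i\lesssim Am^\gamma(\log m)^{3/2}.
\end{equation}

\textit{Step 3. Gradients concentrate on good points.} Let $\varphi_j$ be the dilate, with support radius $m^2/p_j$, of a fixed smooth even density. Let $E_j$ be convolution in $x$ with $\varphi_j*\dots*\varphi_\ell$, and let $E_{\ell+1}$ be the identity.

\begin{lemma}\label{key}
Fix $y$ and $J=[j_0,j_1]$. Let $B$ be the set of $x$ such that $(x,y)$ is not $x$-good for $J$. Every $h\in C^\infty(\T^{d_1})$ satisfies
$$\int_B|\nabla E_{j_1+1}h|\lesssim\big(\|\nabla E_{j_1+1}h\|_1-\|\nabla E_{j_0}h\|_1\big)\log m+\frac{\|\nabla h\|_1}m.$$
\end{lemma}

\begin{proof}
Normalize so that $\|\nabla E_{j_1+1}h\|_1=1$, and write $\|\nabla E_{j_0}h\|_1=1-\Delta$. Let $X=X_{j_1+1}$ have density $|\nabla E_{j_1+1}h|$. For $j=j_1,\dots,j_0$, obtain $X_j$ from $X_{j+1}$ by adding independent noise with density $\varphi_j$. Let $\lambda_j$ be the density of $X_j$ and $\cF_j=\sigma(X_{j_0},\dots,X_j)$. By the Markov property,
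$$U_j:=\nabla E_jh(X_j)/\lambda_j(X_j)$$
is an $\cF_j$-martingale. Since $|U_{j_1+1}|=1$ and $\E|U_{j_0}|=1-\Delta$,
\begin{equation}\label{energy}
\E|U_{j_1+1}-U_{j_0}|^2\le2\Delta.
\end{equation}
Put
$$\delta_j^2=\E\big[|U_{j+1}-U_j|^2\mid\cF_j\big],\qquad\zeta_j=\frac{(|\nabla\varphi_j|*\lambda_{j+1})(X_j)}{p_j\lambda_j(X_j)},$$
so that $\E\zeta_j\lesssim m^{-2}$. Let $u_j$ be a net point nearest to $U_j/|U_j|$, or a fixed one if $U_j=0$.

For each $i$, make an update at $j_0$, and again whenever $U_j$ has moved by more than $\theta_i/32$ since the last update. Let $C_{i,j}$ be the $i$-cap centred at $u_{j'}$, where $j'\le j$ is the latest update. By (\ref{energy}) and optional stopping, the expected number of updates after $j_0$ is $O(\Delta\theta_i^{-2})$.

Let $\mathcal E$ be the event that there are at most $\theta_i^{-2}$ such updates for every $i$, and that
$$\min_j|U_j|\ge\tfrac12,\qquad\sum_j\delta_j^2\le1,\qquad\sum_j\zeta_j\le1.$$
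The inequalities of Markov and Doob give $\mathbb P(\mathcal E^c)\lesssim\Delta\log m+1/m$. When $|U_j|\ge1/2$, the centre of $C_{i,j}$ lies within $\theta_i/8+2/m\le\theta_i/4$ of $u_j$. The caps are then nested, so $C$ is a track on $\mathcal E$.

Fix $i,i',J'$ and a deterministic sequence $(C'_{i',j})_j$. Let $H_j$ be the summand in (\ref{good}), viewed as a function of $x$. This function is $\cF_j$-measurable. Write $a_j=a_j(X,y)$. Since $|X-X_{j+1}|\le2/(m^2p_j)$, replacing each $H_j(X)$ by $H_j(X_{j+1})$ changes the sum by $O(A\sigma_i)$. We split the new sum into its drift and its martingale part.

\emph{The drift.} If $|U_j|\ge1/2$, the spectrum of $H_j$ has $\angle(\xi,u_j)\ge\theta_i/2$. Take $V,\Omega$ associated with $H_j$ and $u_j$. We have
$$\E[U_{j+1}\cdot V(X_{j+1})\mid\cF_j]=\frac1{\lambda_j(X_j)}\int\varphi_j(X_j-x)\nabla E_{j+1}h\cdot\dv\Omega\,dx.$$
By (\ref{parts}) with $\Omega'=\varphi_j(X_j-\cdot)\Omega$, this is $O(\zeta_ja_j\sigma_i/\theta_i)$. Now replace $U_{j+1}$ by $|U_j|u_j$ and use $u_j\cdot V=H_j$. This gives
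$$\big|\E[H_j(X_{j+1})\mid\cF_j]\big|\lesssim(\zeta_j+\delta_j+1/m)\,a_j\sigma_i/\theta_i.$$
By Cauchy--Schwarz, these terms sum to $O(A\sigma_i/\theta_i)$ on $\mathcal E$, uniformly in $C'$.

\emph{The martingale part.} Its increments have the predictable bounds
$$c_j=2\sup\{|H_j(x)|:|x-X_j|\le m^2/p_j\}\le2\sigma_ia_j,$$
and $\sum c_j^2\le4\sigma_i^2A^2$. For a given $i$ there are $m^{O(\theta_i^{-2})}$ choices of $i'$, $J'$ and $(C'_{i',j})_j$. By Azuma's inequality, for $K$ large, all the martingale sums are at most $T_i/2$ in absolute value, outside an event of probability $1/m$.

Outside this event and $\mathcal E^c$, the point $(X,y)$ is $x$-good.
\end{proof}

\textit{Step 4. Telescope over intervals.} Let $\chi(t)=\max(-T,\min(t,T))$. Bisect $[1,\ell]$ repeatedly until only singletons remain. For an interval $J$ with children $J',J''$ set
$$\Theta_J=\chi(S_{J'})+\chi(S_{J''})-\chi(S_J).$$
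Since $|G_j|\le A\le T$, we have $S_{[1,\ell]}=\chi(S_{[1,\ell]})+\sum_J\Theta_J$. Moreover $|\Theta_J|\le3T$. By (\ref{T}), $\Theta_J$ vanishes outside $B_J^x\cup B_J^y$, the sets of points that fail to be $x$-good or $y$-good for $J$.

Let $\mu=\partial_{x_1}\partial_{y_1}g$ with $\|\nabla_x\nabla_yg\|_1\le1$. Define $E'_j$ in the variable $y$ as we defined $E_j$, with the order of the indices reversed, and put $E_J=E_{j_1+1}E'_{j_0-1}$. The gradient bounds of Step 1 give $\|E_J\Theta_J-\Theta_J\|_\infty\lesssim A/m^2$. Thus
$$|\langle\mu,\Theta_J\rangle|\le3T\int_{B_J^x\cup B_J^y}|E_J\mu|+O(A/m^2).$$
Apply Lemma \ref{key} at $y$ to $h=\partial_{y_1}g(\cdot,y')$, and integrate in $y,y'$ against the kernel of $E'_{j_0-1}$. With $\Phi(j)=\|\nabla_xE_j\partial_{y_1}g\|_1$, we get
$$\int_{B_J^x}|E_J\mu|\lesssim\big(\Phi(j_1+1)-\Phi(j_0)\big)\log m+1/m.$$
The function $\Phi$ is nondecreasing and at most one, so these integrals sum to $O(\log m)$ in each generation of intervals. The same holds for $B^y_J$. Therefore $|\langle\mu,S_{[1,\ell]}\rangle|\lesssim T(\log m)^2$. Using (\ref{A}) and (\ref{T}) and summing over the progressions proves the general bound. \qed

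\subsection{Proof of Theorem \ref{width}: the case $D\le3$}
If $D=2$, then $w_m\le\E\|G\|_\infty\lesssim m$.

Let $(d_1,d_2)=(1,2)$, and take a sufficiently large integer $N\asymp2^{m/2}$. Let $\mathcal H$ consist of the mean-zero trigonometric polynomials on $\T^2$ of degree less than $N/2$ with $\|\nabla h\|_1\le1$. Integrating by parts and applying a de la Vall\'ee Poussin mean to $\partial_xg(x,\cdot)$ shows that
$$w_m\lesssim\E\sup_xY(x),\qquad Y(x):=\sup_{h\in\mathcal H}\langle h,\partial_{y_1}G(x,\cdot)\rangle.$$
Each $\eta$ occurs in the layer with $O(2^m/|\eta|^2)$ values of $\xi$. The last inner product therefore has variance $\lesssim\|h\|_2^2=N^{-2}\sum_vh(v/N)^2$, where $v\in\{1,\dots,N\}^2$. The Sudakov--Fernique inequality gives
$$\E Y(x)\lesssim\E\sup_{h\in\mathcal H}\sum_vZ_v\,h(v/N)/N.$$
Extend the array $h(v/N)/N$ by zero to $\Z^2$. By the Marcinkiewicz sampling inequality and Poincar\'e's inequality, its discrete total variation is $\lesssim\|\nabla h\|_1+\|h\|_1\lesssim1$. Decomposing it into level sets and using (\ref{LS}) yields $\E Y(x)\lesssim m^{3/4}$.

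Sobolev's inequality gives $\|h\|_2\lesssim1$ on $\mathcal H$, so $Y(x)$ has sub-Gaussian deviations of order one. By Bernstein's inequality in $x$, the supremum of $Y$ is at most twice its maximum on a grid of $O(2^m)$ points. Hence $w_m\lesssim m^{3/4}+\sqrt m$. \qed

\subsection{Proof of Theorem \ref{width}: the case $\max(d_1,d_2)\ge4$}
Assume that $d:=d_1\ge4$. Let $P_t$ be convolution in $x$ with the law of $\sqrt tZ$, where $Z$ is standard Gaussian, and let $t_j=p_j^{-2}$. For each unit vector $u$, a smooth dyadic partition of unity in $\angle(\xi,u)$ gives
$$P_{t_j}^{-1}G_j=H_{j,*}^u+\sum_{i\ge0:\ \theta_i\ge1/p_j}H_{j,i}^u.$$
Here $\angle(\xi,u)\asymp\theta_i=2^{-i}$ on the spectrum of $H_{j,i}^u$, and $\angle(\xi,u)\lesssim1/p_j$ on that of $H^u_{j,*}$. A derivative in $u$ costs a factor $\theta_i^{-1}$ or $p_j$, respectively. By (\ref{var}) and Lemma \ref{gauss}(i),
\begin{equation}\label{rest}
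\sum_j\E\sup_{u,z}|H_{j,*}^u(z)|\lesssim\sum_j\sqrt m\,p_j^{-(d-1)/2}\lesssim\sqrt m.
\end{equation}
With $V^u,\Omega^u$ associated with $H^u=H_{j,i}^u$, put
$$a_{j,i}=\sup_u\big(|H^u|+|\nabla_uH^u|+|V^u|+p_j|\Omega^u|+\theta_ip_j|\nabla_u\Omega^u|\big).$$
Each field here has variance $\lesssim\theta_i^{d-3}$, and $O(\theta_i^{1-d})$ patches of diameter $\theta_i$ cover the sphere. Jensen's inequality shows that averaging by $P_{t_j}$ preserves the exponential moment bound of Lemma \ref{gauss}. As in (\ref{A}), we obtain
\begin{equation}\label{Ai}
\E A_i^2\lesssim(i+1)m\theta_i^{d-3},\qquad A_i^2:=\sup_z\sum_jP_{t_j}(a_{j,i}^2)(z).
\end{equation}

Fix $G$, $y$ and $h=\partial_{y_1}g(\cdot,y)$. For a given $j$, normalize so that $\|\nabla P_{t_j}h\|_1=1$. Let $X$ have density $|\nabla P_{t_j}h|$, and let $\nu$ be the direction of this gradient at $X$. Up to a remainder controlled by (\ref{rest}), $\langle\partial_{x_1}h,G_j\rangle$ is the sum over $i$ of $\E[\nu_1H_{j,i}^\nu(X)]$.

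Fix $i$, and set
$$X_t=X+\sqrt tZ,\qquad\mathbf u_t=\frac{\nabla P_{t+t_j}h}{P_t|\nabla P_{t_j}h|},\qquad U_t=\mathbf u_t(X_t)=\E[\nu\mid X_t].$$
The heat equation gives $\frac d{dt}\E|U_t|^2=-\E|\nabla\mathbf u_t(X_t)|^2$. Arguing as for (\ref{energy}), we find $t\in[4^it_j,2\cdot4^it_j]$ such that
$$\E|\nu-U_t|^2+t\,\E|\nabla\mathbf u_t(X_t)|^2\lesssim\Delta_{j,i}:=\|\nabla P_{t_j}h\|_1-\|\nabla P_{4^{i+1}t_j}h\|_1.$$

Take a smooth $\beta$ that vanishes on $[0,1/2]$ and has $\beta(1)=1$. For $|U|\le1$ and $u=U/|U|$, define $\mathbf V(U,x)=\beta(|U|)u_1V^u(x)$ and $\mathbf\Omega(U,x)=\beta(|U|)u_1\Omega^u(x)$. The function $U\cdot\mathbf V=\beta(|U|)|U|u_1H^u$ is Lipschitz in $U$ with constant $O(a_{j,i})$. Hence
$$|\nu_1H^\nu(X)-\nu\cdot\mathbf V(U_t,X)|\lesssim a_{j,i}(X)|\nu-U_t|.$$
Conditionally on $Z$, apply (\ref{parts}) to $P_{t_j}h$ and $\Omega'(x)=\mathbf\Omega(\mathbf u_t(x+\sqrt tZ),x)$. Since $(\theta_ip_j)^{-1}\le\sqrt t$, this gives
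$$|\E\,\nu\cdot\mathbf V(U_t,X)|\lesssim\E\big[a_{j,i}(X)\sqrt t\,|\nabla\mathbf u_t(X_t)|\big].$$

After undoing the normalization, the term $(j,i)$ is therefore
$$\lesssim\Delta_{j,i}^{1/2}\Big(\int|\nabla h|\,P_{t_j}(a_{j,i}^2)\,dx\Big)^{1/2}.$$
Telescoping gives $\sum_j\Delta_{j,i}\le d(i+1)\|\nabla h\|_1$, so the sum over $j$ is $\lesssim\sqrt{i+1}\,A_i\|\nabla h\|_1$. Integrate in $y$ and use (\ref{rest}) and (\ref{Ai}). We conclude that
$$w_m\lesssim\sqrt m\sum_{i\ge0}(i+1)2^{-i(d-3)/2}\lesssim\sqrt m.$$
All nonexceptional pairs have now been treated. \qed

\section{Proof of the lower bounds}\label{S5}

\subsection{Auxiliary Results}
\begin{lemma}\label{pack}
Let $F,\Psi$ be real trigonometric polynomials depending on finitely many independent random signs, with $\Psi$ linear in the signs. Assume that
\begin{gather}
\E(\|F\|_W+\|F\|_\infty)\lesssim1,\qquad\E\|F\|_2^2\lesssim\delta^2,\qquad\E\langle F,\Psi\rangle\gtrsim\delta,\label{c1}\\
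\sup_z\E\Psi(z)^2\lesssim1,\qquad\E\langle\phi,\Psi\rangle^2\lesssim\|\phi\|_2^2/N\quad\text{for all }\phi\in L^2.\label{c2}
\end{gather}
For $N$ large there are at least $e^{cN}$ realizations $F_i$ with $\|F_i\|_W+\|F_i\|_\infty\lesssim1$, $\|F_i\|_2\lesssim\delta$ and $\|F_i-F_{i'}\|_1\gtrsim\delta$ for $i\ne i'$.
\end{lemma}

\begin{proof}
Khintchine's inequality gives $\E\|\Psi\|_4^4\lesssim1$. Thus $\langle F,\Psi\rangle/\delta$ is bounded in $L^{4/3}(\mathbb P)$, while its mean is bounded below. Together with Markov's inequality, this provides an event $\mathcal E$ of probability $\gtrsim1$ on which
$$\langle F,\Psi\rangle\ge2c_1\delta,\qquad\|F\|_W+\|F\|_\infty+\|F\|_2/\delta+\|\Psi\|_4\le C_1.$$
Among the realizations of $F$ on $\mathcal E$, take a maximal family $(F_i)$ that is $c_2\delta$-separated in $L^1$. On $\mathcal E$, the nearest $F_i$ satisfies
$$|\langle F-F_i,\Psi\rangle|\le\|F-F_i\|_1^{1/2}\|F-F_i\|_2^{1/2}\|\Psi\|_4\le c_1\delta$$
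if $c_2$ is small. So the events $\{\langle F_i,\Psi\rangle\ge c_1\delta\}$ cover $\mathcal E$. By (\ref{c2}) and Hoeffding's inequality, each has probability at most $e^{-c_3N}$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
We shall construct $F$ and $\Psi$ as in Lemma \ref{pack}, with $\int F=0$ and
\begin{equation}\label{goal}
\delta\asymp N^{-\rho}(\log N)^{\rho+\gamma},
\end{equation}
along a sequence $N\to\infty$ with bounded consecutive ratios. The entropy bound then follows at once.

For the risk, choose $f_0\in\F$ with $\|f_0\|_W<r$ that is bounded below near some point $z_0$. This can be arranged by mixing with a smooth density. Take a smooth compactly supported $\omega\ge0$ whose integer translates sum to one, and put
$$f_i(z)=f_0(z)+c\,(\omega F_i)\big(b(z-z_0)\big).$$
For $b$ large and then $c$ small, these are densities in $\F$. Their $L^1$-distances are $\gtrsim\delta$, and $\int(f_i-f_0)^2/f_0\lesssim\delta^2$. Fano's lemma, with the first $N$ for which $n\delta^2\le c'N$, gives the stated rate.

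If $D\ge4$, let $\Psi$ be $N^{-1/2}$ times a randomly signed sum of the real trigonometric basis of the $m$-th layer, so that $N\asymp m2^m$. Let $\delta=2^{-\rho m}$ and $F=\delta\Psi$. Parseval's identity and the Salem--Zygmund bound $\E\|\Psi\|_\infty\lesssim\sqrt m$ verify (\ref{c1}) and (\ref{c2}).

Now let $(d_1,d_2)=(1,2)$, so that $s_1=\rho$ and $s_2=2\rho$. We combine the Riesz products of \cite{Te} with the small change of slope at every scale that underlies \cite{LS}.

\textit{Step 1. Create the wave packets.} Let $\ell$ be large and $L=\lceil\sqrt\ell\rceil$. In this section put
$$p_j=16^{2(2\ell-j)},\qquad q_j=16^{\ell+j}L,\qquad Q=p_jq_j^2=16^{6\ell}L^2.$$
For $1\le j\le\ell$ and a slope $v\in L^{-1}\Z$, the map
$$A_{j,v}(x,y)=\big(p_jx,\ q_j(y_1+vy_2),\ q_jy_2/L\big)$$
has determinant $Q/L$ and entries in $16^\ell\Z$. Fix a real Schwartz function $K\ne0$ with spectrum in $\pm([1,2]^2\times[-\frac14,\frac14])$ and $\sum_{t\in\Z^3}|K(\cdot-t)|\le1$. Define
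$$g_{j,v}(z)=\sum_{t\in\Z^3}\epsilon_{j,v,t}K(A_{j,v}z-t),$$
with one independent sign for each $j$, each $v$ and each class of $t$ modulo $A_{j,v}\Z^3$. Then $g_{j,v}$ is periodic, $|g_{j,v}|\le1$ and $\E\|g_{j,v}\|_2^2=\|K\|_2^2+o(1)$. The spectra lie in the disjoint sets $\pm B_{j,v}$, where
$$B_{j,v}=\{p_j\le\xi\le2p_j,\ q_j\le\eta_1\le2q_j,\ |\eta_2-v\eta_1|\le q_j/(4L)\}.$$
By Cauchy--Schwarz,
\begin{equation}\label{bessel}
\E\langle\phi,g_{j,v}\rangle^2\lesssim(L/Q)\|\phi\|_2^2.
\end{equation}

\textit{Step 2. Create the weights.} Let $\cT$ be the Fourier multiplier $\eta_2/\eta_1$. Start with $W_{0,v}=1/L$ for $0<v\le1$, and $W_{0,v}=0$ otherwise. Define
\begin{gather*}
\phi_{j,v}=c_0g_{j,v}W_{j-1,v},\qquad\tau_{j,v}=L(\cT-v)\phi_{j,v},\\
W_{j,v}=\frac12\sum_\pm\big(W_{j-1,v\mp1/L}+\phi_{j,v\mp1/L}\pm\tau_{j,v\mp1/L}\big),
\end{gather*}
where $c_0>0$ is a small constant.

Expanding the recursion writes $\phi_{j,v}$ as a sum of multilinear terms. Each involves one $g_{i,v_i}$ for every $i$ in a set $S$, where $\max S=j$ and $|v_i-v|\le(j-i)/L$. By lacunarity, its frequencies satisfy
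\begin{equation}\label{spec}
q_j/2\le|\eta_1|\le3q_j,\qquad|\eta_2-v\eta_1|\le q_j/L,\qquad|\xi|\ge p_{\min S}/2.
\end{equation}
In particular the recursion is well defined. On these frequencies, each power of $L(\cT-v)$, including the identity, acts as convolution with a fixed Schwartz kernel in the coordinates $(q_j(y_1+vy_2),q_jy_2/L)$.

Both $\phi_{j,v}$ and $\tau_{j,v}$ have zero integral and zero expectation. Hence
$$\int W_{j,v}=\E W_{j,v}(z)=\pi_j(v),$$
where $\pi_j$ is the law of the symmetric random walk with steps $\pm1/L$ and initial law $W_0$. Since $\ell\le L^2$, we have for $j\le\ell$
\begin{equation}\label{walk}
\pi_j(v)\le\frac1L,\qquad\sum_v(1+|v|)^{s_2}\pi_j(v)\lesssim1,\qquad\sum_{|v|\le3}\pi_j(v)\ge\frac34.
\end{equation}

\textit{Step 3. Verify positivity.} For $h\in\R^2$ put $|h|_{j,v}=q_j|h_1+vh_2|+q_j|h_2|/L$. We prove by induction that $W=W_{j-1,v}$ is nonnegative and satisfies
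\begin{equation}\label{harnack}
W(x,y+h)\le(1+|h|_{j,v})W(x,y).
\end{equation}
This is clear for constant weights. Assume it at stage $j$, and let $e=\phi_{j,v}\pm\tau_{j,v}$. The convolution representation, (\ref{harnack}) and $|\phi_{j,v}|\le c_0W$ give
$$|e|\le Cc_0W,\qquad|e(x,y+h)-e(x,y)|\le Cc_0|h|_{j,v}W(x,y).$$
For the second bound, differentiate the kernel when $|h|_{j,v}\le1$, and otherwise use the first bound with (\ref{harnack}).

Choose $Cc_0\le1/3$. Then $0\le W+e\le2W$, and $W+e$ satisfies (\ref{harnack}) with $2|h|_{j,v}$ in place of $|h|_{j,v}$. Since $2|h|_{j,v}\le|h|_{j+1,v\pm1/L}$, the induction closes.

\textit{Step 4. Create $F$ and bound its Sobolev norm.} Let $\mathcal D=\partial_x^{s_1}\partial_{y_1}^{s_2}$, $F_{j,v}=\mathcal D^{-1}\phi_{j,v}$ and $F=\sum_{j,v}F_{j,v}$. The top-order derivatives of $F$ are $\cT^a\sum_{j,v}\phi_{j,v}$, with $0\le a\le s_2$.

Expand $(v\pm1/L)^a$ and $(v+(\cT-v))^a$ by the binomial formula. Each of the functions
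$$\sum_vv^a(W_{j,v}-W_{j-1,v})\qquad\text{and}\qquad\sum_v\cT^a\phi_{j,v}$$
equals $\sum_v(v^a\phi_{j,v}+av^{a-1}\tau_{j,v}/L)$ plus an error. By Step 3 and (\ref{walk}), both errors have $L^1$-norm $\lesssim L^{-2}\sum_v(1+|v|)^a\pi_{j-1}(v)\lesssim L^{-2}$. The sum over $j$ telescopes, and positivity yields
$$\Big\|\cT^a\sum_{j,v}\phi_{j,v}\Big\|_1\lesssim\sum_v|v|^a(\pi_\ell(v)+\pi_0(v))+\ell L^{-2}\lesssim1.$$
Since $F$ has mean zero in each block, Poincar\'e's inequality gives $\|F\|_W\lesssim1$. Also $\|F\|_\infty\lesssim\|F\|_W$, because this norm includes all derivatives of order at most one in each coordinate.

\textit{Step 5. Bound the $L^2$-norm.} Fix $j$ and $v$. For $i\le j$, let $W^{(i)}$ be the conditional expectation of $W_{j-1,v}$ given the signs of levels $\ge i$. It is obtained by running the recursion from the constants $\pi_{i-1}$ at time $i-1$. Step 3 therefore gives $0\le W^{(i)}\le2^{j-i}\pi_{j-1}(v)$.

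The terms of $\phi_{j,v}$ with $\min S=i$ sum to $c_0g_{j,v}(W^{(i)}-W^{(i+1)})$, where $W^{(j+1)}:=0$. By (\ref{spec}),
$$\|F_{j,v}\|_2\lesssim\pi_{j-1}(v)\,q_j^{-s_2}\sum_{i\le j}2^{j-i}p_i^{-s_1}\lesssim Q^{-\rho}\pi_{j-1}(v).$$
Each $F_{j,v}$ is odd in $g_{j,v}$ and otherwise depends only on earlier levels. These functions are thus orthogonal in expectation, and (\ref{walk}) gives
$$\E\|F\|_2^2\lesssim\delta^2,\qquad\delta:=Q^{-\rho}\sqrt{\ell/L}.$$

\textit{Step 6. Create $\Psi$.} Put $N=\ell Q$ and
$$\Psi=Q^{-\rho}(\ell L)^{-1/2}\sum_{j=1}^\ell\sum_{|v|\le3}\mathcal D^*g_{j,v}.$$
The function $Q^{-\rho}\mathcal D^*g_{j,v}$ has the same form as $g_{j,v}$, with $K$ replaced by a fixed derivative. So (\ref{c2}) follows from its boundedness, from (\ref{bessel}) and from the disjointness of the spectra. By oddness, only the diagonal terms contribute to the correlation:
$$\E\langle F,\Psi\rangle=c_0Q^{-\rho}(\ell L)^{-1/2}\sum_j\sum_{|v|\le3}\pi_{j-1}(v)\,\E\|g_{j,v}\|_2^2\gtrsim\delta.$$
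Thus (\ref{c1}) holds. Since $\delta\asymp Q^{-\rho}\ell^{1/4}$ and $\ell\asymp\log N$, so does (\ref{goal}).

For $D=2$, omit $y_2$, $v$ and $\tau$, and take $L=1$, $p_j=16^{2\ell-j}$, $q_j=16^{\ell+j}$ and $Q=p_jq_j$. Then $W_j=\prod_{i\le j}(1+c_0g_i)$ is a classical Riesz product, and $\mathcal DF=W_\ell-1$ has $L^1$-norm at most two. Steps 5 and 6 are unchanged and give $\delta=Q^{-\rho}\ell^{1/2}$. \qed

\section{Final remarks}\label{S6}

\subsection{Iterated logarithms}
We do not know whether a power of $\log\log n$ is needed for the four exceptional pairs, or when $\rho=1/2$.

\subsection{Small smoothness}
The case $\rho<1/2$ can occur only if $\gcd(d_1,d_2)\ge3$. There, Theorem \ref{lower} and (\ref{small}) place the logarithmic exponent of the entropy numbers between $\rho$ and $1-\rho$. We have not determined its value.

\subsection{Computation}
The estimator behind Theorem \ref{upper} selects from a finite net. It would be useful to attain the same rates with an efficient algorithm.

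\begin{thebibliography}{99}
\bibitem{Ak} N. Akakpo, Multivariate intensity estimation via hyperbolic wavelet selection, arXiv:1611.07237.
\bibitem{Be} E. S. Belinsky, Estimates of entropy numbers and Gaussian measures for classes of functions with bounded mixed derivative, \emph{J. Approx. Theory} 93 (1998).
\bibitem{BNU} D. Bilyk, S. Neumayer and T. Ullrich, The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$, arXiv:2611.09495.
\bibitem{BS} M. S. Birman and M. Z. Solomyak, Piecewise polynomial approximations of functions of the classes $W_p^\alpha$, \emph{Mat. Sb.} 73 (1967).
\bibitem{BB} J. Bourgain and H. Brezis, On the equation $\dv Y=f$ and application to control of phases, \emph{J. Amer. Math. Soc.} 16 (2003).
\bibitem{CKN} J. Cheeger, B. Kleiner and A. Naor, Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$, \emph{Acta Math.} 207 (2011).
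\bibitem{CGP} G. Cleanthous, A. G. Georgiadis and E. Porcu, Minimax density estimation on Sobolev spaces with dominating mixed smoothness, arXiv:1906.06835.
\bibitem{DW} J. Ding and M. Wirth, Correlation length of the two-dimensional random field Ising model via greedy lattice animal, arXiv:2011.08768.
\bibitem{DZ} L. Ding, L. Zou, W. Wang, S. Shahrampour and R. Tuo, High-dimensional non-parametric density estimation in mixed smooth Sobolev spaces, arXiv:2006.03696.
\bibitem{DTU} D. D\~ung, V. Temlyakov and T. Ullrich, \emph{Hyperbolic Cross Approximation}, Birkh\"auser, 2018.
\bibitem{FGS} B. Fang, A. Guntuboyina and B. Sen, Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy--Krause variation, \emph{Ann. Statist.} 49 (2021).
\bibitem{KT} B. S. Kashin and V. N. Temlyakov, The volume estimates and their applications, \emph{East J. Approx.} 9 (2003).
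\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{LS} T. Leighton and P. Shor, Tight bounds for minimax grid matching with applications to the average case analysis of algorithms, \emph{Combinatorica} 9 (1989).
\bibitem{MT} Yu. Malykhin and V. Temlyakov, A remark on the entropy numbers of mixed smoothness classes, arXiv:2611.19907.
\bibitem{Ta} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, Springer, 2014.
\bibitem{Te} V. N. Temlyakov, An inequality for trigonometric polynomials and its application for estimating the entropy numbers, \emph{J. Complexity} 11 (1995).
\bibitem{Ts} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{Y} Y. G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, \emph{Ann. Statist.} 13 (1985).
\end{thebibliography}

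\end{document}
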